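# Cohort Fairness in Federated Learning: How Many Pooled Constraints Rule Out Simpson's Paradox?

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated model can be fair at every client and biased on the whole population. Wang, Payani, Lee and Kompella bounded this bias by a heterogeneity coefficient for "proper" fairness metrics, and left calibration open. We determine how far their guarantee can be improved when each fairness constraint may pool a cohort of at most $M$ of the $K$ clients. Pairs already remove every heterogeneity assumption, so the question becomes how many constraints are needed. Up to one logarithmic factor, the number necessary and sufficient to force global bias at most $\delta$ is

$$
\min\Big\{\frac{K}{M\sqrt\delta}+\frac{K}{M^2\delta},\ \frac{K^2}{M^2}\Big\}.
$$

The lower bound allows arbitrary overlaps and mixture weights. For calibration it holds on a single, fully known federation whose clients share the same group and label proportions. In contrast, a proper metric with known group proportions needs only $O(K/M)$ constraints, even for $\delta=0$. We also show that expander networks are optimal for pairs, and that independently sampled cohorts are polynomially suboptimal.

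## 1 Introduction

Hospitals, banks and phones increasingly train one model together while their records stay where they were collected [1]. Such a model should treat demographic groups alike across the whole population, although no participant sees that population. The simplest response is locally fair training, in which each client limits the bias it measures on its own data [2].

Wang et al. [3] studied what this achieves. By Simpson's paradox, a model can be exactly fair at every client and badly biased overall [3, Theorem 4.1]. For proper metrics, such as statistical parity, the global bias is at most the local bias plus a heterogeneity coefficient [3, Theorem 4.6]. For heterogeneous data, their algorithm FedGFT abandons local bias values and assembles the global bias from summary statistics. They leave the extension to calibration open.

We study the ground between these approaches. Each constraint still says only that a measured bias is small, but the measurement may pool up to $M$ clients. Our contributions are as follows.

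1. **Pairs remove heterogeneity.** Fairness on all pairs of clients implies global fairness up to a constant factor, including for calibration. With $D$ partners per client, an expander leaves bias $O(1/D)$, which is optimal.
2. **A lower bound for every choice of cohorts.** Suppose a client belongs to $D$ cohorts on average, with $1\le D\le K/(8M)$. Then some model is exactly fair on every client and every cohort, yet has global bias $\Omega\big(1/(D\min\{D,M\})\big)$.
3. **A matching construction.** We attain this rate up to logarithms, whereas independent sampling can leave bias $\Omega(D^{-1/2})$. The bounds also separate proper metrics from calibration: exact global fairness takes $O(K/M)$ constraints for the former and $\Theta(K^2/M^2)$ for the latter.

## 2 Preliminaries

### 2.1 Federated learning

Client $k\in\{1,\dots,K\}$ has a distribution $\mathcal D_k$ and a weight $w_k>0$, with $\sum_kw_k=1$. The population is $\sum_kw_k\mathcal D_k$. A record has features, a group $A\in\{0,1\}$ and a label $Y\in\{0,1\}$. One shared model produces a prediction $\hat Y\in\{0,1\}$.

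The letters $\kappa$ and $C$ denote positive absolute constants that may change between statements. A bar over a vector denotes its average.

### 2.2 Group fairness

Following [3], bias has the form $F=|a/b-c/d|$. The standard choices are below, with $c,d$ obtained from $a,b$ by replacing $A=0$ with $A=1$.

| Metric | $a$ | $b$ |
|---|---|---|
| Statistical parity | $\Pr(\hat Y=1,A=0)$ | $\Pr(A=0)$ |
| Equal opportunity | $\Pr(\hat Y=1,Y=1,A=0)$ | $\Pr(Y=1,A=0)$ |
| Calibration | $\Pr(Y=1,\hat Y=1,A=0)$ | $\Pr(\hat Y=1,A=0)$ |

A metric is *proper* if $b$ and $d$ do not depend on the model. The first two are proper and calibration is not.

We collect the four numbers in a nonnegative *table*

$$
T=\begin{pmatrix}a&b-a\\ c&d-c\end{pmatrix},\qquad F(T)=\frac{|\det T|}{bd},
$$

and set $F(T)=0$ if $bd=0$. The *mass* of $T$ is $b+d$. Client $k$ has a table $T_k$ of mass at most one, and the global table is $\bar T=\sum_kw_kT_k$. From now on, unsubscripted $a,b,c,d$ refer to $\bar T$.

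## 3 Problem formulation

**Definition 3.1 (Cohorts and designs).** A *cohort* is a nonzero vector $v\in\mathbb R_{\ge0}^K$. Its size is the size of its support. Its bias is $F(\sum_kv_kT_k)$, the bias on the corresponding mixture of clients. An *$(n,M)$-design* is a list of at most $n$ cohorts of size at most $M$. A model, or its family of tables, *$\alpha$-passes* the design if every listed cohort and every single client has bias at most $\alpha$.

Thus the $K$ local constraints are always imposed and are not counted. The design is fixed before the model, because the model is trained to pass it.

**Definition 3.2 (Constraint complexity).** A family of tables is *$\rho$-regular* if $b,d\ge\rho$ and every client has mass at least $\rho$. Fix $\rho\in(0,1/8]$ and equal weights. Let $n^*(K,M,\delta)$ be the least $n$ for which some $(n,M)$-design forces $F(\bar T)\le\delta$ on every $\rho$-regular family that $0$-passes it.

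Regularity does not limit heterogeneity. A client may even hold only one group. We ask two questions:

1. How large must cohorts be for their fairness to imply global fairness?
2. How many cohorts are needed?

Section 4 answers the first and Section 5 the second. All proofs are in the appendices.

## 4 Pairwise fair training

**Theorem 4.1 (Pairwise implies global).** *Suppose $b,d>0$, and every client and every equal mixture of two clients has bias at most $\alpha$. Then*

$$
F(\bar T)\le\Big(1+\frac2{b+d}\Big)\alpha .
$$

*For statistical parity the bound is $3\alpha$.*

Omitting a single pair can restore the paradox. In the example below all three clients are fair. Clients 1 and 2 are jointly fair because they share an acceptance rate. Clients 2 and 3 are jointly fair because they share a composition. The population is nevertheless biased.

| Client | Group 0 | Accepted | Group 1 | Accepted |
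|---|---|---|---|---|
| 1 | 80 | 25% | 20 | 25% |
| 2 | 20 | 25% | 80 | 25% |
| 3 | 20 | 75% | 80 | 75% |
| Total | 120 | 33.3% | 180 | 47.2% |

For approximate fairness, a sparse set of pairs is enough.

**Theorem 4.2 (Few partners suffice).** *Let the weights be equal and $b,d>0$. Take a regular graph on the clients whose normalized adjacency matrix has all nontrivial eigenvalues in $[-\lambda,\lambda]$. If every client and the equal mixture on every edge have bias at most $\alpha$, then*

$$
F(\bar T)\le \frac{C(\alpha+\lambda^2)}{bd}.
$$

A direct use of expander mixing gives only $\lambda$ in place of $\lambda^2$. For fixed $D\ge3$, a random $D$-regular graph has $\lambda\le2/\sqrt D$ with probability tending to one [4]. The excess bias is then $O(1/D)$ for regular families, and Theorem 5.1 shows that no graph does better.

For proper metrics, knowing the group proportions removes the excess altogether.

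**Theorem 4.3 (Proper metrics are cheap).** *Let $F$ be proper, $b,d>0$ and $2\le M\le K$. There is a design of at most $4K/M$ cohorts of size at most $M$, depending only on the numbers $w_k,b_k,d_k$, such that every model that $\alpha$-passes it has $F(\bar T)\le\alpha$.*

The design gives each cohort the population's group ratio, which makes the heterogeneity coefficient of [3] vanish. For calibration that ratio depends on the model. The next section shows that this obstacle is unavoidable.

## 5 Beyond pairs

**Theorem 5.1 (Lower bound).** *Let the weights be equal and $1\le n\le K^2/(8M^2)$. For every $(n,M)$-design there is a $\frac18$-regular family that $0$-passes it and has*

$$
F(\bar T)\ \ge\ \kappa\min\Big\{1,\ \frac{K^2}{M^2\,n\min\{n,K\}}\Big\}.
$$

*For calibration, these families are realized by models on one fixed federation, in which $(A,Y)$ is uniform at every client. For the other two metrics, they are realized by data chosen after the design.*

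The proof changes the composition at some clients and the rate at others, so that no cohort sees both changes. When $n<K$, keeping the two sets of clients apart is too weak. We instead spread the first change over many clients and make it cancel exactly in most cohorts.

**Theorem 5.2 (Upper bound).** *Let $2\le M\le K$, $0<\delta\le1$ and $m_0=\min\{M,\delta^{-1/2}\}$. For any weights there is an $(n,M)$-design, depending only on $w,M,\delta$, with*

$$
n\le C\log(2m_0)\Big(\frac K{M\sqrt\delta}+\frac K{M^2\delta}\Big),
$$

*such that every $\rho$-regular family that $\alpha$-passes it satisfies*

$$
F(\bar T)\le\frac{\delta+Cm_0^2\alpha/\rho}{bd}.
$$

**Corollary 5.3 (Constraint complexity).** *Let $2\le M\le K/3$ and $0<\delta\le\kappa$, and put*

$$
B=\min\Big\{\frac{K}{M\sqrt\delta}+\frac{K}{M^2\delta},\ \frac{K^2}{M^2}\Big\}.
$$

*Then $\kappa B\le n^*(K,M,\delta)\le C_\rho B\log(2m_0)$, where $C_\rho$ depends only on $\rho$. The upper bound persists if the constraints hold only with tolerance $\alpha\le\delta/(C_\rho m_0^2)$. Moreover, $n^*(K,M,0)=\Theta(K^2/M^2)$.*

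For bounded $M$ this is tight up to constants. For $M\le\sqrt K$ there are three regimes.

| Target bias | Number of cohorts, up to the logarithm |
|---|---|
| $\delta\ge M^{-2}$ | $K/(M\sqrt\delta)$ |
| $K^{-1}\le\delta\le M^{-2}$ | $K/(M^2\delta)$ |
| $\delta\le K^{-1}$ | $K^2/M^2$ |

Federated algorithms usually draw their cohorts at random. As a source of fairness constraints, this is far from optimal.

**Theorem 5.4 (Independent sampling is suboptimal).** *Let the weights be equal, $M\le K/10$ and $K/M\le n\le\kappa K$. Let each client join each of $n$ cohorts independently with probability $M/K$ and with unit weight. Put $D=nM/K$. With probability at least $0.99$, some $\frac18$-regular family $0$-passes these cohorts and has $F(\bar T)\ge\kappa D^{-1/2}$.*

In the same range, Theorem 5.2 achieves $D^{-2}$ up to logarithms.

**Remark 5.5.** Theorem 5.1 also covers a deterministic auditor who chooses cohorts adaptively from their bias values, since every answer it receives is zero. In the other direction, the design of Theorem 5.2 does not depend on the metric. The same cohorts therefore serve any number of groups, classes and sensitive variables, by applying the theorem to each regular family of $2\times2$ tables.

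## 6 Past works

The closest work is [3], whose Theorems 4.1 and 4.6 treat $M=1$. Hamman and Dutta [5] characterize the gap between local and global disparity through partial information decomposition. Rychener et al. [6] show that a distributional fairness penalty cannot be decomposed over single clients, and Zeng et al. [7] bound what locally fair training can achieve. Biswas et al. [8] avoid Simpson's paradox in decentralized audits by aggregating count vectors. To our knowledge, the number of pooled fairness constraints needed for global fairness has not been studied.

Statisticians study the preservation of an association under pooling as collapsibility [9], including versions that require it for all unions of strata [10, 11]. That a common rate or a common composition prevents the paradox is classical, and the case $\alpha=0$ of Theorem 4.1 is elementary. The second alternative is missing from the necessity claim of [3, Theorem 4.3]; see Appendix A.

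Several of our techniques have precedents. Lemma C.1 is in the spirit of sampling results for subspaces of $L_1$ [12]. The upper bound uses a sparse-or-spread dichotomy as in [13], and adapts the $\ell_1$ argument for unbalanced expanders of Berinde et al. [14]. Theorem 5.4 uses the small-ball method [15].

## 7 Conclusion

The heterogeneity term in the local-to-global guarantee of [3] can be removed by pooling as few as two clients. We determined the number of constraints this takes, up to a logarithm. With known data, calibration needs quadratically more constraints than proper metrics do for exact fairness.

**Limitations.** We do not know whether the logarithm, or the factor $m_0^2$ multiplying $\alpha$, is necessary. In Theorem 5.2 a few clients join many cohorts, so its load bound is an average. The lower bounds exhibit a biased model that satisfies all constraints, without claiming that a particular optimizer finds it. They do not apply to protocols that share the tables themselves, or to random audits drawn after the model is fixed.

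## A Hard tables and standard tools

**Hard tables.** For $p,q\in[-1,1]$ let

$$
T^\circ(p,q)=\frac1{32}\begin{pmatrix}4+p+q&4+p-q\\4-p+q&4-p-q\end{pmatrix}.
$$

Its entries lie in $[\frac1{16},\frac3{16}]$, its row sums are $(4\pm p)/16$, and its determinant is $-pq/256$. Hence its bias is $|pq|/(16-p^2)$. Because $T^\circ$ is affine in $(p,q)$, we obtain the following.

**Lemma A.1.** *Let the weights be equal. Suppose $p,q\in[-1,1]^K$ have disjoint supports and $(v\cdot p)(v\cdot q)=0$ for every cohort $v$ of a design. Then the tables $T^\circ(p_k,q_k)$ are $\frac18$-regular, $0$-pass the design, and have global bias at least $|\bar p\,\bar q|/16$.*

The tables $T^\circ(0,q_k)$ are fair under every mixture even when their rates differ. This is the case omitted from [3, Theorem 4.3].

**Realization.** For calibration, let $(A,Y)$ be uniform on $\{0,1\}^2$ at every client. Give a record at client $k$ the features $(A,k,Y+\zeta)$, with $\zeta$ independent and uniform on $[0,1)$. A deterministic model can accept any prescribed fraction of each cell $(A,Y)$ at each client. So this one federation realizes every family of tables with entries at most $1/4$.

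For statistical parity, take $2T^\circ$ as the joint law of $(A,\hat Y)$. For equal opportunity, take it as that law conditional on $Y=1$, with $\Pr(Y=1)=1/2$.

**Sampling** [16, 17]. Consider a class of sets, each an intersection of two unions of two halfspaces in $\mathbb R^h$. It has VC dimension $O(h)$. Therefore, for each $\varepsilon>0$, there is $C_\varepsilon$ with the following property. With probability at least $0.99$, an i.i.d. sample of size at least $C_\varepsilon h$ estimates the probabilities of all sets in the class within $\varepsilon$.

**Duality.** Write $\|e\|_1$ for the *average* of the $|e_k|$. For a subspace $\mathcal H\subseteq\mathbb R^P$, linear programming duality gives

$$
\min_{h\in\mathcal H}\|\mathbf 1-h\|_1=\max\{\bar p:\ p\in[-1,1]^P,\ p\perp\mathcal H\}.\tag{1}
$$

## B Proofs for Section 4

**Proof of Theorem 4.1.** Every quadratic form $Q$ on tables satisfies

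$$
Q(\bar T)=\tfrac12\sum_{i,j}w_iw_j\,Q(T_i+T_j)-\sum_kw_kQ(T_k).\tag{2}
$$

Apply (2) to the determinant, and bound each determinant on the right by $\alpha$ times the product of its row sums. Applying (2) again to that product gives

$$
|\det\bar T|\le\alpha\Big(bd+2\sum_kw_kb_kd_k\Big).
$$

The function $xy/(x+y)$ is concave on the nonnegative quadrant, and it is at least $xy$ when $x+y\le1$. Hence $\sum_kw_kb_kd_k\le bd/(b+d)$. ∎

**Proof of Theorem 4.2.** Put $\mu_k=b_k+d_k$, $x_k=b_k/\mu_k$ and $y_k=(a_k+c_k)/\mu_k$, with $x_k=y_k=0$ if $\mu_k=0$. Let

$$
R_k=\mu_k(x_k,1-x_k)^\top(y_k,1-y_k).
$$

If $\mu_k=0$ then $T_k=R_k$. Otherwise each entry of $T_k-R_k$ has absolute value $|\det T_k|/\mu_k\le\alpha/4$. So replacing each $T_k$ by $R_k$ changes $\det\bar T$ and each $\det(T_i+T_j)$ by at most $C\alpha$. Define

$$
\Gamma_{ij}=\det(R_i+R_j)=\mu_i\mu_j(x_i-x_j)(y_i-y_j),\qquad 
\Lambda_{ij}=\mu_i\mu_j(x_i-x_j)^2(y_i-y_j)^2 .
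$$

On every edge, $\Lambda_{ij}\le|\Gamma_{ij}|\le C\alpha$. Write $\mathbb E$ for the average over independent uniform clients. By (2), $\det\bar R=\frac12\mathbb E\Gamma$.

Subtract constants from $x$ and $y$ so that $\mathbb E[\mu x]=\mathbb E[\mu y]=0$. This preserves $\Gamma$ and $\Lambda$, and leaves $|x_k|,|y_k|\le1$. Define $V,W,S\ge0$ by

$$
V^2=\mathbb E[\mu x^2]\,\mathbb E[\mu y^2],\qquad W^2=\mathbb E[\mu]\,\mathbb E[\mu x^2y^2],\qquad S=V+W.
$$

The eigenvalue assumption gives, for all $\phi,\psi$,

$$
|\mathbb E_{\rm edge}\phi_i\psi_j-\mathbb E\phi\,\mathbb E\psi|\le\lambda\,(\mathbb E\phi^2\,\mathbb E\psi^2)^{1/2}.
$$

Expand $\Gamma$ into 4 terms and $\Lambda$ into 16 terms of the form $\pm\phi_i\psi_j$. In each term, either one factor is $\mu$ and the other is at most $|\mu xy|$ in absolute value, or the factors are at most $|\mu x|$ and $|\mu y|$. So each term has mixing error at most $\lambda S$. By the centering,

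$$
S^2\le 2V^2+2W^2+4(\mathbb E[\mu xy])^2=\mathbb E\Lambda\le C\alpha+16\lambda S .
$$

Thus $S\le C\sqrt\alpha+16\lambda$, and $|\mathbb E\Gamma|\le C\alpha+4\lambda S\le C(\alpha+\lambda^2)$. ∎

**Proof of Theorem 4.3.** Let $z_k=b_k/b-d_k/d$, so that $w\cdot z=0$. Set aside the clients with $z_k=0$, and let $u$ be the remaining part of $w$.

While $u\ne0$, its support contains $i,j$ with $z_i>0>z_j$. Subtract the largest multiple of $|z_j|\mathbf e_i+z_i\mathbf e_j$ that keeps $u\ge0$. This preserves $u\cdot z=0$ and removes a coordinate, so there are at most $K$ steps. Add the subtracted vectors in groups of $\lfloor M/2\rfloor$ to obtain at most $4K/M$ cohorts.

Together with the clients set aside, this writes $w=\sum_\ell v^\ell$ with $v^\ell\cdot z=0$. Let $a^\ell,b^\ell,c^\ell,d^\ell$ be the statistics of $\sum_kv^\ell_kT_k$. Then $t_\ell:=b^\ell/b=d^\ell/d$ and $\sum_\ell t_\ell=1$. Therefore

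$$
\Big|\frac ab-\frac cd\Big|=\Big|\sum_{\ell:\,t_\ell>0}t_\ell\Big(\frac{a^\ell}{b^\ell}-\frac{c^\ell}{d^\ell}\Big)\Big|\le\alpha. \qquad∎
$$

## C Proofs for Section 5

### C.1 Proof of Theorem 5.1

**Lemma C.1.** *Let $P$ be a finite nonempty set, let $n,s\ge1$ be integers, and let $\mathcal H\subseteq\mathbb R^P$ have dimension at most $n$. There are $Z\subseteq P$ with $|Z|\le s$ and $p\in[-1,1]^P$ with $\bar p\ge\kappa\min\{1,s/n\}$, such that $p$ is orthogonal to every $h\in\mathcal H$ that vanishes on $Z$.*

*Proof.* For $e\in\mathcal H+\mathbb R\mathbf 1$, consider the set $\{k:|e_k|\ge1\}$. After choosing a basis, these sets are unions of two halfspaces in dimension at most $n+1$. By the sampling theorem, there is a list of at most $Cn$ elements of $P$ on which each such set has its true density up to an error of $1/4$.

Split the list into $g\le Cn/s+1$ groups $Z_1,\dots,Z_g$ of at most $s$ entries. Let $\mathcal H_j$ consist of the members of $\mathcal H$ that vanish on $Z_j$. Choose $h^j\in\mathcal H_j$ minimizing $\|\mathbf 1-h^j\|_1$, and put $e^j=\mathbf 1-h^j$. Then $e^j=1$ on $Z_j$.

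Let $e=\sum_j\pm e^j$ with independent uniform signs. At a point of $Z_j$, flipping the $j$th sign changes $e$ by 2, so $|e|\ge1$ there with probability at least $1/2$. Hence for some signs $|e|\ge1$ on half the list, and therefore on a quarter of $P$. It follows that

$$
\tfrac14\le\|e\|_1\le\sum_j\|e^j\|_1 .
$$

Some $j$ has $\|e^j\|_1\ge1/(4g)$. Take $Z=Z_j$ and apply (1) to $\mathcal H_j$. ∎

Now fix a design. Let $P$ be the $\lfloor K/2\rfloor$ clients that belong to the fewest cohorts. Each of them belongs to at most $2nM/K$ cohorts. Put

$$
s=\Big\lfloor\frac{K^2}{8nM^2}\Big\rfloor\ge\max\Big\{1,\frac{K^2}{16nM^2}\Big\}.
$$

We want $Z\subseteq P$ with $|Z|\le s$, and $p\in[-1,1]^K$ supported on $P$, such that $v\cdot p=0$ for every cohort $v$ that avoids $Z$. There are two ways to obtain them.

- Take any $Z\subseteq P$ of size $\min\{s,|P|\}$ and $p=\mathbf 1_Z$. Then $\bar p\ge\min\{s/K,1/3\}$.
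- Apply Lemma C.1 to the span of the cohorts restricted to $P$, and extend $p$ by zero. Then $\bar p\ge\kappa\min\{1,s/n\}$.

The better choice gives $\bar p\ge\kappa\min\{1,s/\min\{n,K\}\}$.

The cohorts that meet $Z$ cover at most $s\cdot(2nM/K)\cdot M\le K/4$ clients. Let $q$ be the indicator of the clients outside $P$ that they do not cover. Then $\bar q\ge1/4$, and $v\cdot q=0$ whenever $v$ meets $Z$. Lemma A.1 and the realizations in Appendix A complete the proof. ∎

### C.2 Proof of Theorem 5.2

**Step 1: atoms.** Put $m=\min\{\lfloor M/2\rfloor,\lceil\delta^{-1/2}\rceil\}$ and $t=\lfloor M/(2m)\rfloor$. Then $m_0/3\le m\le2m_0$ and $t\ge M/(4m)$.

Split client $k$ into $\lceil Kw_k\rceil$ equal pieces. There are between $K$ and $2K$ pieces, each of weight at most $1/K$. Group them into at most $3K/t$ *atoms* of at most $t$ pieces each. Add empty atoms until their number $N$ is a multiple of $m$. Then $K/t\le N\le4K/t$.

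Let $X_i$ be $K/t$ times the weighted sum of the tables of the pieces in atom $i$. Each $X_i$ has mass at most one. Label the atom of largest weight 1, so that $X_1$ has mass at least $\rho/3$. Since $\bar X=\frac K{tN}\bar T$,

$$
|\det\bar T|\le16|\det\bar X|.\tag{3}
$$

A nonnegative combination of at most $2m$ atoms is either zero, in which case we omit it, or a cohort of size at most $M$.

**Step 2: the design.** A *probe* $U$ is a multiset of at most $m$ atoms. Write $X(U)=\frac1m\sum_{i\in U}X_i$, and define $p(U)$ likewise for $p\in\mathbb R^N$. The *test* $(U,V)$ consists of the three cohorts with tables $X(U)$, $X(V)$ and $\frac12(X(U)+X(V))$. The design has three parts.

*(a) Anchor cohorts.* Include $X_i$ and $X_1+X_i$ for every $i$.

*(b) Spread tests.* A random probe is formed by drawing $m$ independent uniform atoms and keeping each with probability $1/2$. Let $U,V$ be independent random probes, and consider the events

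$$
\{|p(U)|\ge1,\ |q(V)|\ge1\},\qquad p,q\in\mathbb R^N.
$$

By the sampling theorem, some list of $O(N)$ pairs meets every such event of probability at least $400^{-2}$. Include these pairs as tests.

*(c) Sparse tests.* We choose $J=O(\log 2m)$ partitions of the atoms into blocks of size $m$. Their list $\mathcal U$ of $JN/m$ blocks will satisfy:

$$
\text{every set of } r\le \tfrac N{100m}\text{ atoms meets at least }\tfrac78Jr\text{ blocks of }\mathcal U.\tag{4}
$$

To see that this is possible, take independent uniform partitions, with $J$ a multiple of 8. Fix a set of $r$ atoms and put $u=rm/N\le1/100$. In each partition, place these atoms one at a time. Given the past, each lands in a block already used by the set with probability at most $rm/(N-r)\le2u$. So at least $Jr/8$ such collisions occur with probability at most

$$
\binom{Jr}{Jr/8}(2u)^{Jr/8}\le(16eu)^{Jr/8}.
$$

There are at most $(em/u)^r$ sets of size $r$, and $16eu<1/2$. The total failure probability is at most $\sum_{r\ge1}(16e^2m\,2^{1-J/8})^r$, which is below one for a suitable $J=O(\log2m)$.

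Put $\gamma=m\delta/64$. Include as tests $\lceil2|\mathcal U|/\gamma\rceil$ pairs from $\mathcal U\times\mathcal U$ that meet every product set of density at least $\gamma$. Such pairs exist, because a random choice fails with probability at most $4^{|\mathcal U|}e^{-2|\mathcal U|}<1$.

Since $m^2\delta\le4$ and $N\le16Km/M$, the total number of cohorts is

$$
O\Big(N+\frac{JN}{m^2\delta}\Big)=O\Big(\frac{K\log(2m_0)}{Mm_0\delta}\Big),
$$

as claimed.

**Step 3: reduction to two vectors.** Suppose the tables $\alpha$-pass. Every table listed in Step 2 has mass at most 2, so its determinant is at most $\alpha$ in absolute value.

Choose orthogonal matrices with $O_1X_1O_2=\operatorname{diag}(\sigma,\sigma')$ and $\sigma\ge\sigma'\ge0$. The mass of $X_1$ lies between $\sigma$ and $2\sigma$. Hence $\rho/6\le\sigma\le1$ and $\sigma\sigma'=|\det X_1|\le\alpha\sigma^2$, so $\sigma'\le\alpha$. Write

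$$
O_1X_iO_2=\begin{pmatrix}g_i&p_i\\q_i&z_i\end{pmatrix},
$$

whose entries lie in $[-1,1]$. Up to sign,

$$
\det(X_1+X_i)=\sigma z_i+\sigma\sigma'+\sigma'g_i+(g_iz_i-p_iq_i).
$$

The anchor cohorts therefore give $|z_i|\le4\alpha/\sigma\le24\alpha/\rho$. With $\eta=25\alpha/\rho$, we obtain

$$
|\det\bar X|\le|\bar p\,\bar q|+\eta.\tag{5}
$$

For every test we also obtain

$$
|p(U)q(U)|\le\eta,\qquad|p(V)q(V)|\le\eta,\qquad|(p(U)+p(V))(q(U)+q(V))|\le4\eta .
$$

The two cross terms thus have sum at most $6\eta$ and product at most $\eta^2$, in absolute value. One of them is at most $\eta$ in absolute value, so

$$
|p(U)q(V)|\le7\eta,\qquad|p(V)q(U)|\le7\eta.\tag{6}
$$

**Step 4: spread or sparse.** Put $x=|\bar p|$ and $y=|\bar q|$. Suppose for contradiction that

$$
xy>\max\{\delta/16,\ 2800\,m^2\eta\}.
$$

Call a probe *$p$-active* if $|p(U)|\ge x/(20m)$, and call an atom *$p$-heavy* if $|p_i|>x/10$. Define the same notions for $q$ using $y$. By (6), no test has one probe $p$-active and the other $q$-active.

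*Case 1: both vectors have more than $N/(100m)$ heavy atoms.* A random probe draws a $p$-heavy atom with probability at least $1-e^{-1/100}\ge1/200$. Keeping or discarding the first such atom changes $p(U)$ by more than $x/(10m)$, so at least one of the two outcomes is $p$-active. A random probe is therefore $p$-active with probability at least $1/400$, and likewise for $q$. After rescaling $p$ and $q$, part (b) supplies a test with $U$ $p$-active and $V$ $q$-active. This is a contradiction.

*Case 2: one vector has at most $N/(100m)$ heavy atoms.* By the symmetry of (6), we may assume it is $p$. Let $x'=\|p\|_1\ge x$. For $U\in\mathcal U$ put

$$
\psi(U)=2\max_{i\in U}|p_i|-\sum_{i\in U}|p_i|\ \le\ \min\{1,\ m|p(U)|\}.
$$

Apply (4) to the level sets $\{i:|p_i|>\theta\}$ for $\theta\ge x/10$, and integrate over $\theta$. This gives

$$
\sum_{U\in\mathcal U}\max_{i\in U}|p_i|\ge\tfrac78JN\big(x'-\tfrac x{10}\big).
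$$

The average of $\psi$ over $\mathcal U$ is therefore at least

$$
m\Big(\tfrac74\big(x'-\tfrac x{10}\big)-x'\Big)\ge\tfrac{23}{40}mx .
$$

Blocks that are not $p$-active have $\psi\le x/20$, and all blocks have $\psi\le1$. So at least a fraction $mx/2$ of the blocks are $p$-active.

The average of $q(V)$ over $\mathcal U$ is $\bar q$, and $|q(V)|\le1$. So at least a fraction $y/2$ of the blocks are $q$-active. The product of the two fractions is at least $mxy/4>\gamma$. Part (c) supplies a test with $U$ $p$-active and $V$ $q$-active, again a contradiction.

Hence $xy\le\delta/16+2800m^2\eta$. With (3) and (5), this gives $|\det\bar T|\le\delta+Cm_0^2\alpha/\rho$. ∎

### C.3 Proof of Corollary 5.3

For the lower bound, take $\delta$ smaller than the constant in Theorem 5.1. Since $M\le K/3$, that theorem excludes designs with at most one cohort. A successful design with $n$ cohorts then has either $n>K^2/(8M^2)$, or both

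$$
\delta\ge\frac{\kappa K^2}{M^2n^2}\qquad\text{and}\qquad\delta\ge\frac{\kappa K}{M^2n}.
$$

In either case $n\ge\kappa B$. When $\delta=0$, only the first alternative is possible.

For the upper bound, use the smaller of two designs. The first is that of Theorem 5.2, with $\rho^2\delta/2$ in place of $\delta$. For the second, merge the clients into $O(K/M)$ blocks of size at most $M/2$, and constrain all blocks and all equal mixtures of two blocks. This takes $O(K^2/M^2)$ cohorts. By Theorem 4.1 it gives bias at most $(1+1/\rho)\alpha$. ∎

### C.4 Proof of Theorem 5.4

Let $\pi=M/K\le1/10$, so that $D=n\pi\ge1$, and put $\tau=1/(20\sqrt D)$. A client's membership vector $\xi\in\{0,1\}^n$ has independent Bernoulli$(\pi)$ entries. We claim that

$$
\Pr(|1-y\cdot\xi|>\tau)\ge1/20\qquad\text{for every }y\in\mathbb R^n.\tag{7}
$$

Call an index $j$ *large* if $|y_j|>2\tau$.

Suppose first that there are at least $\lceil1/(10\pi)\rceil$ large indices. Fix exactly that many and condition on all other coordinates. With probability at least $0.8$ none of the fixed indices is selected, and with probability at least $0.08$ exactly one is. If selecting none gives $|1-y\cdot\xi|\le\tau$, then selecting exactly one gives $|1-y\cdot\xi|>\tau$. So (7) holds.

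Otherwise, with probability at least $0.9$ no large index is selected, independently of the other coordinates. It then suffices to prove the bound $1/16$ when all $|y_j|\le2\tau$. Let $\sigma^2=\operatorname{Var}(y\cdot\xi)$.

- Suppose $\sigma\le2\tau$. Cauchy–Schwarz gives $\mathbb E(y\cdot\xi)^2\le(2D+1)\sigma^2\le0.03$. By Markov's inequality, $|1-y\cdot\xi|>1/2$ with probability at least $0.88$.
- Suppose $\sigma>2\tau$. The fourth central moment is at most $3\sigma^4+4\tau^2\sigma^2\le4\sigma^4$. So $G=1-y\cdot\xi$ satisfies $\mathbb EG^4\le9(\mathbb EG^2)^2$. The Paley–Zygmund inequality gives $\Pr(|G|\ge\sigma/2)\ge1/16$.

This proves (7).

Let $P$ be the first $\lfloor K/2\rfloor$ clients. Since $n\le\kappa K$, the sampling theorem applies with $\varepsilon=1/40$. With probability at least $0.99$, every $y$ has $|1-y\cdot\xi|>\tau$ on at least $1/40$ of $P$. By (1), some $p\in[-1,1]^K$ supported on $P$ is orthogonal to all cohorts and has $\bar p\ge\tau/120$. Let $q$ be the indicator of the complement of $P$. Lemma A.1 gives global bias at least $\kappa D^{-1/2}$. ∎
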